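# On the optimal rate of estimation of the Hurst index of a degenerate SDE driven by a fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar SDE driven by a fractional Brownian motion with Hurst index $H>1/2$ is observed without error at $n$ equidistant times in $[0,1]$. Its coefficients are known, possibly up to the scale of the noise, and the solution starts at a zero of the diffusion coefficient. Under a log-concavity condition and a regularity condition at this zero, we find the optimal rate of estimation of $H$ as an explicit functional of the coefficients. A zero of finite order leaves the usual rates $\sqrt n\ln n$ (known scale) and $\sqrt n$ (unknown scale) unchanged. A flat zero can give the rate $n^p$ for any $p>1/2$, with a non-Gaussian limit experiment. For suitable $C^\infty$ coefficients the rate exceeds any prescribed sequence.

*Keywords:* fractional Brownian motion, stochastic differential equation, Hurst index, degenerate diffusion coefficient, lower bound

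## 1. Introduction

The Hurst index governs the memory and the roughness of a fractional Brownian motion (fBm). It is also a basic parameter of any stochastic differential equation (SDE) driven by this process. It can be identified from a short piece of trajectory, so the statistical question is how fast it can be recovered as the observations become dense. We study this question for the equation

$$X_t=\xi+\int_0^tf(X_s)\,ds+\sigma\int_0^tg(X_s)\,dB^H_s,\qquad t\in[0,1],\tag{1.1}$$

where $1/2<H<1$, $\sigma>0$, and $X$ is observed at the times $t_k=k/n$.

Kubilius and Skorniakov [9] estimated $H$ at the rate $\sqrt n\ln n$ when the diffusion coefficient is known. For an unknown coefficient they obtained a rate of the same order from more than $n^2\ln n$ observations. Both results assume that $1/g(X_t)$ is bounded. Their first rate is optimal for constant coefficients, and one might expect it to be a barrier for every smooth equation. We show that it is not. If the boundedness assumption is dropped, *no rate is a barrier for all smooth equations*.

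We consider two cases, known $\sigma$ and unknown $\sigma$. The functions $f$ and $g$ are known in both. For a solution started at a zero of $g$, and under hypotheses (A1) and (A2) below, we prove matching upper and lower bounds. For example, with $f\equiv1$ the optimal rates are as follows.

| $g(x)$ for small $x>0$ | $\sigma$ known | $\sigma$ unknown |
|---|---|---|
| $x^m$, $m\in\mathbb N$ | $\sqrt n\ln n$ | $\sqrt n$ |
| $\exp(-e^{x^{-p}})$, $0<p<1/2$ | $\sqrt n\ln n$ | $\sqrt n$ |
| $\exp(-e^{x^{-p}})$, $p=1/2$ | $\sqrt n\ln n$ | $\sqrt{n\ln n}$ |
| $\exp(-e^{x^{-p}})$, $p>1/2$ | $n^p$ | $n^p$ |

The reason is that near a flat zero, $g(X_t)$ grows so fast that an increment of $X$ feels the noise only in a tiny window at the end of the sampling interval. The equation thus supplies the second, finer time scale that [9] obtains by extra sampling. The signal involved is extremely small, so it is essential that the observations are exact.

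Estimators of $H$ for SDEs were also studied by Berzin and León [1], Kubilius and Mishura [8], Gairing et al. [3] and Yamagishi [15]. For $X=\sigma B^H$, the work of Kawai [6] and of Brouste and Fukasawa [2] shows that the optimal rates are $\sqrt n\ln n$ for known $\sigma$ and $\sqrt n$ for unknown $\sigma$. Szymanski and Takabatake [13] treat noisy observations. We know of no earlier example in which these two rates are exceeded with $n$ equidistant observations on a fixed interval. Our proofs use the Lamperti transform, the Girsanov theorem for fBm [11], and the likelihood method of Ibragimov and Has'minskii [4]. The trace count in Lemma 3.2 is in the spirit of Landau's density argument [7].

Section 2 states the results and Section 3 contains the preliminary estimates. The proofs are in Sections 4 and 5. Section 6 gives three examples.

## 2. Main results

Fix $1/2<H_0<H_1<1$. We write $Y_n=O_\omega(b_n)$ if $\limsup_n|Y_n|/b_n<\infty$ a.s. Put

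$$\lambda(x)=\frac{f(x)g'(x)}{g(x)}-f'(x),\qquad x>0.$$

We use two hypotheses.

**(A1)** The functions $f,g\in C^3(\mathbb R)$ have bounded derivatives of orders $1,2,3$. Moreover $f(0)>0$, $g(0)=0$, and $g>0$ on $(0,\infty)$.

**(A2)** On some interval $(0,x_*]$, the function $\lambda$ is non-increasing and $xg'(x)^2/g(x)$ is Lipschitz.

For $f\equiv1$, the first part of (A2) says that $g$ is log-concave near $0$.

Let $x_t$ solve $\dot x_t=f(x_t)$, $x_0=0$. Then $f(x_t)>0$ and $x_t\asymp t$. Define

$$G(t)=\frac{g(x_t)}{f(x_t)},\qquad \phi_k=\frac{G}{G(t_k)}\mathbf 1_{(t_{k-1},t_k]},\qquad \Lambda_k=\max\Big\{n,\Big(\int\phi_k\Big)^{-1}\Big\},$$

where the dependence on $n$ is suppressed. The optimal rates will be

$$r_n=\Big(2\sum_{k=1}^n\ln^2\Lambda_k\Big)^{1/2},\qquad r_n^*=\Big(n+\sum_{k=1}^n\ln^2\frac{\Lambda_k}{n}\Big)^{1/2}.$$

Let $\xi=0$. We shall see that $X_t>0$ for $t>0$. Put $U_0=0$ and

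$$U_t=\int_{x_t}^{X_t}\frac{dy}{g(y)},\qquad \zeta_k=U_{t_k}-\frac{G(t_{k-1})}{G(t_k)}U_{t_{k-1}}.$$

The map from $(X_{t_k})_{k\le n}$ to $\zeta=(\zeta_k)_{k\le n}$ is a bijection that does not depend on $(H,\sigma)$. Denote by $P^n_{H,\sigma}$ the law of $\zeta$. Denote by $Q^n_{H,\sigma}$ the centered Gaussian law with covariances

$$\sigma^2H(2H-1)\iint\phi_j(s)\phi_k(t)|t-s|^{2H-2}\,ds\,dt.$$

For known $\sigma$, let $\widehat H^{(1)}_n$ be the smallest $h\in[H_0,H_1]$ that maximizes the density of $Q^n_{h,\sigma}$ at $\zeta$. Infima over $\widetilde H_n$ below are taken over all estimators based on $\zeta$.

**Theorem 2.1.** *Assume (A1), (A2) and $\xi=0$. Let $\sigma$ be known, and omit it from the notation.*

*(i) The estimator $\widehat H^{(1)}_n$ is strongly consistent for $H\in[H_0,H_1]$, and*

$$\lim_{R\to\infty}\limsup_{n\to\infty}\sup_{H\in[H_0,H_1]}P^n_H\big(r_n|\widehat H_n^{(1)}-H|>R\big)=0.$$

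*(ii) For all $H\in(H_0,H_1)$ and $u>0$,*

$$\liminf_{n\to\infty}\ \inf_{\widetilde H_n}\ \max_{h\in\{H,\,H+2u/r_n\}}P^n_h\big(r_n|\widetilde H_n-h|\ge u\big)>0.$$

*(iii) Let $H\in(H_0,H_1)$. Suppose that $r_n^{-1}\ln\Lambda_k\to a_k$ for each fixed $k\ge1$; every subsequence has a further subsequence along which this holds. Put $a_0=(1-2\sum_{k\ge1}a_k^2)^{1/2}$ and*

$$\Xi(u)=a_0u\,\varepsilon_0-\frac{a_0^2u^2}{2}+\sum_{k\ge1}\Big(a_ku-\frac{e^{2a_ku}-1}{2}\,\varepsilon_k^2\Big),$$

*where the $\varepsilon_k$ are independent standard normal variables. Under $P^n_H$, the finite-dimensional distributions of $\ln(dP^n_{H+u/r_n}/dP^n_H)$ converge to those of $\Xi(u)$, and*

$$r_n(\widehat H^{(1)}_n-H)\xrightarrow{d}\operatorname*{arg\,max}_u\Xi(u).$$

If $\ln\Lambda_1=o(r_n)$, then $a_k=0$ for all $k\ge1$. In this case the model is locally asymptotically normal and $r_n(\widehat H^{(1)}_n-H)\to N(0,1)$. By the Hájek–Le Cam theorem [4, Theorem II.12.1], every estimator then satisfies

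$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\sup_{|h-H|<\epsilon}r_n^2\,\mathbf E_h(\widetilde H_n-h)^2\ge1.$$

If $a_1>0$, then $\Xi$ is not Gaussian.

We next drop the assumption that $\sigma$ is known.

**Theorem 2.2.** *Assume (A1), (A2) and $\xi=0$.*

*(i) There is an estimator $\widehat H^{(2)}_n$ that does not use $\sigma$ and satisfies, for every compact $\mathcal S\subset(0,\infty)$,*

$$\lim_{R\to\infty}\limsup_{n\to\infty}\sup_{H\in[H_0,H_1],\,\sigma\in\mathcal S}P^n_{H,\sigma}\big(r_n^*|\widehat H_n^{(2)}-H|>R\big)=0.$$

*(ii) There is $c>0$ such that, for all $H\in(H_0,H_1)$ and $\sigma>0$,*

$$\liminf_{n\to\infty}\ \inf_{\widetilde H_n}\ \max_{\theta\in\{0,\,2c/r_n^*\}}P^n_{H+\theta,\,\sigma n^{\theta}}\big(r_n^*|\widetilde H_n-H-\theta|\ge c\big)>0.$$

Fast estimation remains possible when the solution crosses the zero at a random time. In this setting we prove only an upper bound. Let $f\equiv1$, let $k^*$ be the first index with $X_{t_{k^*}}>0$, and put $y=X_{t_{k^*}}$. Define

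$$\Lambda^*=\frac{g(y+1/n)}{\int_y^{y+1/n}g},\qquad U^*=\int_{y+1/n}^{X_{t_{k^*+1}}}\frac{dv}{g(v)},\qquad \widehat H^{(3)}_n=-\frac{\ln|U^*|}{\ln\Lambda^*},$$

with $\widehat H^{(3)}_n=0$ when these expressions are undefined.

**Theorem 2.3.** *Assume (A1), (A2) and $f\equiv1$, and let $\xi\le0$ be a constant. Suppose that $L_n=\ln\lambda(3/n)$ satisfies $L_n/\ln n\to\infty$. Then, for all $H\in(1/2,1)$ and $\sigma>0$,*

$$\widehat H^{(3)}_n-H=O_\omega\Big(\frac{\ln n+\ln L_n}{L_n}\Big)\qquad\text{on }\{X_1>0\}.$$

**Corollary 2.4.** *Let $R_n\to\infty$ be arbitrary and $f\equiv1$. There is $g\in C^\infty(\mathbb R)$, bounded together with each derivative and vanishing only at $0$, such that (A1) and (A2) hold and $r_n/R_n\to\infty$, $r_n^*/R_n\to\infty$. Moreover, for every constant $\xi\le0$, $R_n(\widehat H^{(3)}_n-H)\to0$ a.s. on $\{X_1>0\}$.*

## 3. Preliminaries

In Subsections 3.2 and 3.3, $H\in[H_0,H_1]$, $n$ is large, and the positive constants $c,C$ depend only on $f,g,H_0,H_1$. The Hilbert–Schmidt norm of a matrix is written $\|\cdot\|_{\rm HS}$.

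### 3.1. Several standard results

***Wiener integrals.*** With $\hat\phi(z)=\int e^{-izt}\phi(t)\,dt$ and $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$,

$$\|\phi\|_H^2:=\mathbf E\Big(\int\phi\,dB^H\Big)^2=c_H\int|\hat\phi(z)|^2|z|^{1-2H}dz.$$

The seminorm $[\psi]^2=\iint|\psi(t)-\psi(s)|^2|t-s|^{-2H}ds\,dt$ is a multiple of $\int|\hat\psi|^2|z|^{2H-1}dz$. Hence

$$\Big|\int\phi\psi\Big|\le C\|\phi\|_H[\psi].\tag{3.1}$$

***Sample paths.*** Almost surely $|B^H_t-B^H_s|\le\varsigma|t-s|^H\ln(1/|t-s|)$ for $|t-s|\le1/2$, with a finite random $\varsigma$.

Let $\phi\ge0$ be continuous and non-decreasing on $[s,t]$, with $\phi(t)=1$. Then $\int_s^t\phi\,dw=\int(w_t-w_u)\,\mu(du)$ for the probability measure $\mu=\phi(s)\delta_s+d\phi$, and $\int(t-u)\,\mu(du)=\int_s^t\phi$. By Jensen's inequality, if $w$ has a concave modulus of continuity $\varpi$, then

$$\Big|\int_s^t\phi\,dw\Big|\le\varpi\Big(\int_s^t\phi\Big).\tag{3.2}$$

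***The equation.*** Let $w$ be $\alpha$-Hölder with $\alpha>1/2$. Under (A1), the equation $dY=f(Y)dt+g(Y)dw$ has a unique $\alpha$-Hölder solution. Its supremum is bounded in terms of $Y_0$ and the Hölder norm $\|w\|_\alpha$ [12].

Let $\Phi$ be the flow of $g$, so that $\partial_u\Phi=g(\Phi)$ and $\Phi(0,x)=x$. For $x>0$, $\Phi(\cdot,x)$ is a bijection from $\mathbb R$ to $(0,\infty)$. For bounded $u$, both $\Phi(u,x)/x$ and $\partial_x\Phi(u,x)$ are bounded away from $0$ and $\infty$. If $w_0=0$, the Doss–Sussmann representation (see [10]) reads

$$Y_t=\Phi(w_t,D_t),\qquad \dot D_t=f(Y_t)/\partial_x\Phi(w_t,D_t).\tag{3.3}$$

***Volterra representation*** (see [11]). We realize all the processes $B^H_t=\int_0^tK_H(t,s)\,dW_s$ on one Wiener process $W$. Each of them generates the filtration of $W$. If $y$ is $\alpha'$-Hölder with $\alpha'>H-1/2$, then $\int_0^ty_s\,ds=\int_0^tK_H(t,s)(\mathcal K_Hy)_s\,ds$, where

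$$(\mathcal K_Hy)_s=d_H\Big(s^{\frac12-H}y_s+(H-\tfrac12)s^{H-\frac12}\int_0^s\frac{s^{\frac12-H}y_s-u^{\frac12-H}y_u}{(s-u)^{H+\frac12}}\,du\Big)$$

and $d_H$ is continuous in $H$. The operator $\mathcal K_H$ is causal and bounded from $C^{\alpha'}$ to $L^2[0,1]$. By dominated convergence, $\mathcal K_Hy$ is jointly continuous in $(H,y)$.

***Gaussian laws.*** If $\|A-I\|_{\rm HS}\le1/2$, both Kullback–Leibler divergences between $N(0,A)$ and $N(0,I)$ are at most $2\|A-I\|_{\rm HS}^2$. Two sequences of laws whose divergences are bounded in both directions are mutually contiguous.

### 3.2. The kernels $\phi_k$

We have $G'(t)/G(t)=\lambda_t:=\lambda(x_t)$ and $G(0)=0$. By (A2), there is $t_*\in(0,1]$ such that $\lambda_t$ is positive and non-increasing on $(0,t_*]$. For $t_k\le t_*$,

$$\frac1{\Lambda_k}=\int_0^{1/n}\exp\Big(-\int_{t_k-v}^{t_k}\lambda_s\,ds\Big)dv.$$

So in this range $\Lambda_k$ is non-increasing in $k$, and $\Lambda_k\ge\lambda_{t_k}$. For the other $k$, we have $\phi_k=1+O(1/n)$ on its support and $\Lambda_k=n+O(1)$.

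**Lemma 3.1.** *We have $0\le\phi_k\le2$ and $\int\phi_k\le2/\Lambda_k$. For all real $b_1,\dots,b_n$,*

$$\Big\|\sum_kb_k\phi_k\Big\|_H^2\ge c\sum_kb_k^2\Lambda_k^{-2H}.\tag{3.4}$$

*Proof.* The first two bounds follow from the remarks above.

Put $v=1/(2\Lambda_k)$. We claim that $\phi_k\ge1/e$ on $[t_k-v,t_k]$. This needs proof only for $t_k\le t_*$. Write $\phi_k(t_k-v)=e^{-a}$. Log-concavity gives $\phi_k(t_k-v')\le e^{-av'/v}$ for $v'\ge v$. Hence $2v=\int\phi_k\le v+ve^{-a}/a$, and so $a<1$.

Fix a nonzero smooth $\beta\ge0$ supported in $(0,1)$, and put $\beta_k(t)=\beta(2\Lambda_k(t_k-t))$. Then

$$\int\phi_k\beta_k\ge c/\Lambda_k,\qquad[\beta_k]^2\le C\Lambda_k^{2H-2}.\tag{3.5}$$

Let $\psi=\sum_kb_k\Lambda_k^{1-2H}\beta_k$. The $\beta_k$ have disjoint supports, so at most two of them contribute to any difference $\psi(t)-\psi(s)$. Therefore $[\psi]^2\le C\sum b_k^2\Lambda_k^{-2H}$. On the other hand, $\int\psi\sum b_k\phi_k\ge c\sum b_k^2\Lambda_k^{-2H}$. Now apply (3.1). ∎

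### 3.3. Localization in frequency

Put

$$\ell_k=\ln\Lambda_k,\qquad m_k=\ell_k-\ln n\ge0,\qquad S_n=\sum_km_k^2,\qquad M_n=\sum_k(1+m_k).$$

Then $M_n\le n+\sqrt{nS_n}$ and $M_n=o(r_n^2)$.

Orthonormalize the $\phi_k$ with respect to $\|\cdot\|_H$, in order of increasing $\Lambda_k$. Let $e_k$ be the vector obtained from $\phi_k$. Let $\nu_k$ be the law of $\ln|z|$ under the probability measure $c_H|\hat e_k(z)|^2|z|^{1-2H}dz$. The next lemma says that, on average, $e_k$ lives at frequency $\Lambda_k$. Put $\delta=\min(2H_0-1,\,2-2H_1)$.

**Lemma 3.2.** *For every real $s$,*

$$\sum_{k:\,\ell_k\le s}\nu_k(s,\infty)+\sum_{k:\,\ell_k>s}\nu_k(-\infty,s]\le C\sum_ke^{-\delta|s-\ell_k|}.$$

*Proof.* Write $e_k=\sum_jb_j\phi_j$, where only indices with $\Lambda_j\le\Lambda_k$ occur. By Lemma 3.1,

$$\int e_k^2\le C\sum_jb_j^2/\Lambda_j\le C\Lambda_k^{2H-1}.$$

For $\ell_k\le s$, Plancherel's identity then gives $\nu_k(s,\infty)\le Ce^{-\delta(s-\ell_k)}$. This bounds the first sum.

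For the second sum, consider the quadratic form

$$q(\phi)=c_H\int_{|z|\le e^s}|\hat\phi|^2|z|^{1-2H}dz\le\|\phi\|_H^2.$$

Let $E$ be the span of all the $\phi_k$, and let $F$ be the span of those with $\ell_k>s$. The codimension of $F$ in $E$ is $N=\#\{k:\ell_k\le s\}$. Taking traces with respect to $\|\cdot\|_H$, we get

$$\sum_k\nu_k(-\infty,s]=\operatorname{tr}_Eq\le N+\operatorname{tr}_Fq.$$

By (3.4), the Gram matrix of the vectors $\Lambda_k^H\phi_k$ is at least $cI$. Also $|\hat\phi_k|\le2/\Lambda_k$. Hence

$$\operatorname{tr}_Fq\le C\sum_{\ell_k>s}\Lambda_k^{2H}q(\phi_k)\le C\sum_{\ell_k>s}e^{-\delta(\ell_k-s)}.$$

Subtracting $N$, we obtain

$$\sum_{\ell_k>s}\nu_k(-\infty,s]\le\sum_{\ell_k\le s}\nu_k(s,\infty)+\operatorname{tr}_Fq,$$

which completes the proof. ∎

Let $A(\theta)$ be the covariance matrix of $(\int e_k\,dB^{H+\theta})_k$, so that $A(0)=I$. Define

$$T_{jk}=c_H\int\ln|z|\,\hat e_j\overline{\hat e_k}\,|z|^{1-2H}dz.$$

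**Lemma 3.3.** *We have*

$$\|T-\operatorname{diag}(\ell_k)\|_{\rm HS}^2\le\sum_k\int(y-\ell_k)^2\nu_k(dy)\le CM_n.\tag{3.6}$$

*If $|\theta|\le\delta/8$ and $|\theta|\max_km_k\le K$, then*

$$\big\|n^{2\theta}A(\theta)-\operatorname{diag}(e^{-2\theta m_k})\big\|_{\rm HS}\le C_K|\theta|\sqrt{M_n}.\tag{3.7}$$

*Proof.* Let $\chi$ be a $C^1$ function. We use the inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$ and the identity $(\chi|\chi|)'=2|\chi|\chi'$. Together with Fubini's theorem and Lemma 3.2, they give

$$\sum_k\int(\chi(y)-\chi(\ell_k))^2\nu_k(dy)\le C\sum_k\int|\chi(s)\chi'(s)|e^{-\delta|s-\ell_k|}ds.\tag{3.8}$$

By Bessel's inequality, the left side of (3.8) dominates the squared Hilbert–Schmidt distance between $\operatorname{diag}(\chi(\ell_k))$ and the matrix of the multiplier $\chi(\ln|z|)$ in the basis $(e_k)$. Taking $\chi(s)=s-\ln n$ gives (3.6).

Next take $\chi(s)=e^{-2\theta(s-\ln n)}-1$. Then

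$$|\chi\chi'|(s)\le4\theta^2|s-\ln n|\,e^{4|\theta||s-\ln n|},\qquad 4|\theta||s-\ln n|\le4K+\tfrac\delta2|s-\ell_k|.$$

So the right side of (3.8) is at most $C_K\theta^2M_n$. The matrix of the multiplier $1+\chi(\ln|z|)$ is $(c_H/c_{H+\theta})\,n^{2\theta}A(\theta)$. Since $c_{H+\theta}/c_H=1+O(\theta)$ and $n\le M_n$, (3.7) follows. ∎

## 4. Proof of Theorem 2.1

We need three auxiliary lemmas. The first two reduce the problem to a Gaussian one. For $\vartheta=(H,\sigma)\in(1/2,1)\times(0,\infty)$, put

$$V^\vartheta_t=\frac\sigma{G(t)}\int_0^tG(s)\,dB^H_s,\qquad V^\vartheta_0=0.$$

If $U$ is replaced by $V^\vartheta$, then $\zeta_k$ becomes $\sigma\int\phi_k\,dB^H$, and $\zeta$ has the law $Q^n_\vartheta$.

**Lemma 4.1.** *There is a positive $V^\vartheta$-measurable variable $Z_\vartheta$ with mean one such that, under $Z_\vartheta\cdot\mathbf P$, the process $\Phi(V^\vartheta_t,x_t)$ has the law of $X$. If $\vartheta_n\to\vartheta$, then $Z_{\vartheta_n}\to Z_\vartheta$ in $L^1$, and $V^{\vartheta_n}\to V^\vartheta$ uniformly in probability.*

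In particular, $X_t>0$ for $t>0$, and $U$ has the law of $V^\vartheta$ under $Z_\vartheta\cdot\mathbf P$.

*Proof.* Choose $\alpha<H$ and $\alpha'$ with $H-\frac12<\alpha'<2\alpha-1$. Then $\alpha>1/2$.

*Step 1: the linear equation.* For $w$ with $w_0=0$, put $V_t=G(t)^{-1}\int_0^tG\,dw$. For $0<s<t\le t_*$,

$$V_t-V_s=\frac1{G(t)}\int_s^tG\,dw-\Big(1-\frac{G(s)}{G(t)}\Big)V_s.$$

By (3.2), the first term is at most $\|w\|_\alpha(t-s)^\alpha$ in absolute value, and $|V_s|\le\|w\|_\alpha\min(s,1/\lambda_s)^\alpha$. Also $0\le1-G(s)/G(t)\le(\lambda_s(t-s))^\alpha$. On $[t_*,1]$ the function $G$ is positive and $C^1$. Hence

$$\|V\|_\alpha\le C\|w\|_\alpha.\tag{4.1}$$

This step is valid for any exponent in $(0,1)$.

*Step 2: the nonlinear remainder.* Let $b=f/g$, so that $gb'=-\lambda$. Put

$$\rho(t,u)=b(\Phi(u,x_t))-b(x_t)+\lambda_tu=-\int_0^u(u-v)\,(g\lambda')(\Phi(v,x_t))\,dv.$$

We have $g\lambda'=f'g'+fg''-gf''-fg'^2/g$. By (A1) and (A2), this function is $O(1/x)$ and its derivative is $O(1/x^2)$ on bounded subsets of $(0,\infty)$. So, for bounded $u$,

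$$|\rho|\le Cu^2/t,\qquad|\partial_u\rho|\le C|u|/t,\qquad|\partial_t\rho|\le Cu^2/t^2.\tag{4.2}$$

Put $\mathcal R(V)_t=\rho(t,V_t)$, and let $\|V\|_\alpha\le K$. Then $|\mathcal R(V)_t|\le C_Kt^{2\alpha-1}$. For $t/2\le s<t$,

$$|\mathcal R(V)_t-\mathcal R(V)_s|\le C_K\big(t^{2\alpha-2}(t-s)+t^{\alpha-1}(t-s)^\alpha\big)\le C_K(t-s)^{2\alpha-1}.$$

Thus $\mathcal R$ maps bounded sets of $\alpha$-Hölder paths starting at $0$ to bounded sets of $C^{2\alpha-1}$. It is continuous pointwise in $t$, hence continuous into $C^{\alpha'}$.

*Step 3: back to the SDE.* Put $\tilde w=w-\int_0^\cdot\mathcal R(V)_s\,ds$ and $Y_t=\Phi(V_t,x_t)$. On $(0,1]$ we have $dV=-\lambda_tV\,dt+dw$, that is,

$$dV_t=\big(b(Y_t)-b(x_t)\big)dt+d\tilde w_t.\tag{4.3}$$

Since $\int_{x_t}^{Y_t}dy/g(y)=V_t$, the chain rule gives $dY=f(Y)dt+g(Y)d\tilde w$ on $(0,1]$. As $Y$ is $\alpha$-Hölder on $[0,1]$ and $Y_0=0$, it is the unique solution started at $0$ and driven by $\tilde w$.

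*Step 4: an a priori bound.* Suppose that the Hölder norm of $\tilde w$ on an interval $[0,\tau]$ is at most $K$. Then $Y\le C_K$ on this interval. The function $\lambda$ is bounded below on bounded subsets of $(0,\infty)$, so

$$V_t\big(b(Y_t)-b(x_t)\big)\le C_KV_t^2.$$

Apply Gronwall's lemma to (4.3) on each excursion of $V$ away from $0$. This gives $|V_t|\le C_Kt^\alpha$. By (4.2), $\mathcal R(V)$ is bounded, and hence $\|w\|_\alpha\le C_K$. Steps 1 and 2 now give $\|\mathcal R(V)\|_{\alpha'}\le C_K$. All these bounds hold on $[0,\tau]$, with constants independent of $\tau$.

*Step 5: change of measure.* Take $w=\sigma B^H$, and put

$$v=\sigma^{-1}\mathcal K_H\mathcal R(V^\vartheta),\qquad Z_\vartheta=\exp\Big(\int_0^1v\,dW-\frac12\int_0^1v^2dt\Big).$$

The process $V^\vartheta$ determines $B^H$, and hence $Z_\vartheta$.

Let $\tau_N$ be the first time at which $\int_0^tv^2ds$ reaches $N$, with $\tau_N=1$ if there is no such time. Let $\mathbf P_N$ be the measure whose density is the exponential stopped at $\tau_N$. By Girsanov's theorem, under $\mathbf P_N$ the process $\tilde w/\sigma$ agrees on $[0,\tau_N]$ with an fBm. On $\{\tau_N<1\}$, Step 4 forces the Hölder norm of this fBm to exceed a deterministic bound that tends to infinity with $N$. Therefore

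$$\mathbf EZ_\vartheta\ge\mathbf P_N(\tau_N=1)\to1,$$

so $\mathbf EZ_\vartheta=1$. Under $Z_\vartheta\cdot\mathbf P$, the process $\tilde w/\sigma$ is an fBm. The first assertion now follows from Step 3.

As $h\to H$, the processes $B^h$ converge to $B^H$ pointwise in $L^2$. They are bounded in probability in a Hölder norm of order larger than $\alpha$. So they converge in $C^\alpha$ in probability. By Steps 1 and 2, $V^{\vartheta_n}$ converges in $C^\alpha$ and the corresponding $v$ converges in $L^2[0,1]$, both in probability. Hence $Z_{\vartheta_n}\to Z_\vartheta$ in probability, and in $L^1$ by Scheffé's lemma. ∎

**Lemma 4.2.** *Let $\vartheta_n\to\vartheta$. Then $P^n_{\vartheta_n}$ and $Q^n_{\vartheta_n}$ are mutually contiguous. If $Q^n_{\vartheta_n}$ and $Q^n_\vartheta$ are also mutually contiguous, then under $P^n_\vartheta$*

$$\ln\frac{dP^n_{\vartheta_n}}{dP^n_\vartheta}=\ln\frac{dQ^n_{\vartheta_n}}{dQ^n_\vartheta}+o_P(1).$$

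*Proof.* The first assertion holds because $Z_{\vartheta_n}\to Z_\vartheta>0$ in $L^1$.

The density $z^n_\vartheta=dP^n_\vartheta/dQ^n_\vartheta$ is the conditional expectation of $Z_\vartheta$ given $(V^\vartheta_{t_k})_k$. Approximate $Z_\vartheta$ in $L^1$ by bounded continuous functionals of $V^\vartheta$, and evaluate these functionals at the polygonal interpolation of the grid values. By Lemma 4.1 and a diagonal argument, we obtain functions $\varphi_n$ of the grid values such that

$$\mathbf E|Z_{\vartheta_n}-\varphi_n(V^{\vartheta_n})|+\mathbf E|Z_\vartheta-\varphi_n(V^\vartheta)|\to0.$$

Conditioning on the grid values shows that $z^n_{\vartheta_n}-\varphi_n\to0$ in $L^1(Q^n_{\vartheta_n})$ and $z^n_\vartheta-\varphi_n\to0$ in $L^1(Q^n_\vartheta)$. By contiguity, $z^n_{\vartheta_n}-z^n_\vartheta\to0$ in $Q^n_\vartheta$-probability.

Moreover $z^n_\vartheta(V^\vartheta)\to Z_\vartheta>0$ in probability. So $z^n_{\vartheta_n}/z^n_\vartheta\to1$ in $Q^n_\vartheta$-probability, and hence in $P^n_\vartheta$-probability. ∎

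The third lemma will serve for both theorems. Let $\iota\in\{0,1\}$ and $\kappa>0$, and consider the one-parameter family

$$Q_h=Q^n_{h,\,\kappa n^{\iota h}},\qquad h\in[H_0,H_1].$$

Let $\widehat h$ be its maximum likelihood estimator. Put $p_k=\ell_k-\iota\ln n\ge0$ and $|p|^2=\sum_kp_k^2$. For $H\in[H_0,H_1]$, let

$$\mathcal Y(u)=\big(dQ_{H+u/|p|}/dQ_H\big)^{1/2}.$$

**Lemma 4.3.** *There are $\epsilon_0,c,C>0$, depending only on $f,g,H_0,H_1$, such that the following holds for large $n$. If $M_n\le\epsilon_0|p|^2$, then under $Q_H$*

$$\mathbf E\,\mathcal Y'(u)^2\le C,\qquad\mathbf E\,\mathcal Y(u)\le\sqrt2\,e^{-|u|/4},\qquad Q_H\big(|p|\,|\widehat h-H|>R\big)\le Ce^{-cR}.$$

*Proof.* After a linear change of coordinates, $Q_{H+\theta}=N(0,n^{2\iota\theta}A(\theta))$. Put $T_\iota=T-\iota(\ln n)I$. By (3.6), the Fisher information at $H$ satisfies

$$\tfrac12\big\|(c_H'/c_H)I-2T_\iota\big\|_{\rm HS}^2\le C|p|^2.$$

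This holds at every point of $[H_0,H_1]$, which proves the first bound.

The quantity $\mathbf E\,\mathcal Y(u)$ is the Hellinger affinity, which is symmetric in the two laws. So we may assume $\theta=u/|p|<0$. Put

$$\mathsf B=\ln(c_{H+\theta}/c_H)\,I+2|\theta|\,T_\iota.$$

For every unit vector $a$, Jensen's inequality for the spectral measure of $\sum a_ke_k$ gives

$$a^\top n^{2\iota\theta}A(\theta)\,a\ge\exp(a^\top\mathsf Ba).$$

By the Courant–Fischer theorem, the ordered eigenvalues $\mu_k$ of $n^{2\iota\theta}A(\theta)$ and $\mu_k'$ of $\mathsf B$ satisfy $\ln\mu_k\ge\mu_k'$. Let $\mathsf B_+$ be the positive part of $\mathsf B$. By (3.6), for small $\epsilon_0$,

$$\|\mathsf B_+\|_{\rm HS}\ge\frac{\operatorname{tr}(\mathsf B\operatorname{diag}(p_k))}{|p|}\ge2|\theta||p|-C|\theta|\sqrt{M_n}\ge|u|.$$

Since $\cosh a\cosh b\ge\cosh\sqrt{a^2+b^2}$, we conclude that

$$\mathbf E\,\mathcal Y(u)=\prod_k\cosh(\tfrac12\ln\mu_k)^{-1/2}\le\cosh(u/2)^{-1/2}\le\sqrt2\,e^{-|u|/4}.$$

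Finally, let $J$ be an interval of admissible values of $u$, of length at most $1$, whose endpoint nearest to $0$ is an integer $j$. Then

$$\sup_J\mathcal Y^{3/2}\le\mathcal Y(j)^{3/2}+\tfrac32\int_J\mathcal Y^{1/2}|\mathcal Y'|.$$

By the Cauchy–Schwarz inequality, the first two bounds and $\mathbf E\,\mathcal Y^2=1$, the right side has mean at most $Ce^{-|j|/8}$. At its maximizer, $\mathcal Y\ge1$. Markov's inequality and summation over $j$ give the third bound. ∎

*Proof of Theorem 2.1.* (i) Apply Lemma 4.3 with $\iota=0$ and $\kappa=\sigma$. Here $|p|=r_n/\sqrt2$ and $M_n=o(r_n^2)$.

The tail bound and the Borel–Cantelli lemma give strong consistency when $U$ is replaced by $V^\vartheta$. The two processes have equivalent laws, so strong consistency holds for $U$ as well.

If $H_n\to H$ and $R_n\to\infty$, the probability of $\{r_n|\widehat H^{(1)}_n-H_n|>R_n\}$ tends to $0$ under $Q^n_{H_n}$. By Lemma 4.2 it also tends to $0$ under $P^n_{H_n}$. The uniform statement follows by compactness.

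(ii) Put $a_{n,k}=\ell_k/r_n$, so that $2\sum_ka_{n,k}^2=1$. Use the linear coordinates $\eta_k$ in which $Q^n_{H+\theta}=N(0,A(\theta))$. For $\theta=u/r_n$, (3.7) and Pinsker's inequality give

$$\Big\|Q^n_{H+u/r_n}-\bigotimes_kN(0,e^{-2ua_{n,k}})\Big\|_{\rm TV}\le C_u\frac{\sqrt{M_n}}{r_n}\to0.\tag{4.4}$$

The divergences between this product law and $Q^n_H=N(0,I)$ are bounded. Hence $Q^n_{H+u/r_n}$ and $Q^n_H$ are mutually contiguous for every $u$. By Lemma 4.2, so are $P^n_{H+u/r_n}$ and $P^n_H$.

Consequently, the sum of the two error probabilities of any test between $H$ and $H+2u/r_n$ stays bounded away from $0$. Apply this to the test that chooses the value nearer to $\widetilde H_n$.

(iii) *Step 1.* We work under $\mathbf P$, where $\eta_k=\int e_k\,dB^H$ are independent standard normal variables. By (4.4), the Gaussian likelihood ratio differs by $o_P(1)$ from $\exp\Xi_n(u)$, where

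$$\Xi_n(u)=\sum_k\Big(a_{n,k}u-\frac{e^{2a_{n,k}u}-1}{2}\,\eta_k^2\Big).$$

The monotonicity of $\Lambda_k$ noted in Subsection 3.2 gives

$$\max_{k>K}a_{n,k}\le K^{-1/2}+o(1),\tag{4.5}$$

where the $o(1)$ term does not depend on $K$.

Let $K_n\to\infty$ so slowly that $\sum_{k\le K_n}(a_{n,k}-a_k)^2\to0$. The terms with $k\le K_n$ converge in law to the series in $\Xi$. The remaining terms are independent of them, and their sum equals

$$u\sum_{k>K_n}a_{n,k}(1-\eta_k^2)-u^2\sum_{k>K_n}a_{n,k}^2+o_P(1).$$

Here $2\sum_{k>K_n}a_{n,k}^2\to a_0^2$. By (4.5) and Lindeberg's theorem, $\Xi_n\to\Xi$ in finite-dimensional distributions.

*Step 2.* We show that the same convergence holds under $Z_\vartheta\cdot\mathbf P$. The density $Z_\vartheta$ can be approximated in $L^1$ by bounded functions of finitely many variables $\gamma_j=\int\psi_j\,dB^H$, with orthonormal $\psi_j$. So it suffices to prove that $\Xi_n$ is asymptotically independent of each such vector $\gamma$.

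Put $\pi_{kj}=\langle e_k,\psi_j\rangle_H$. Then $\sum_k\pi_{kj}^2\le1$. If $k$ is fixed and $a_k>0$, then $M_n=o(\ell_k^2)$. By (3.6), $\nu_k(-\infty,s]\to0$ for every $s$. Splitting the inner product at $|z|=e^s$ then shows that $\pi_{kj}\to0$. Together with (4.5), this yields

$$\sum_ka_{n,k}\pi_{kj}^2\to0.\tag{4.6}$$

Let $\gamma'$ be an independent copy of $\gamma$, and put $\eta'_k=\eta_k+\sum_j\pi_{kj}(\gamma'_j-\gamma_j)$. Then $\eta'$ has the law of $\eta$ and is independent of $\gamma$.

The coefficient of $\eta_k^2$ in $\Xi_n(u)$ is $O(a_{n,k})$. Expand $\eta_k'^2-\eta_k^2$. By (4.6), the resulting sums that are linear in $\eta$ have variances tending to $0$, and the other sums tend to $0$. So replacing $\eta$ by $\eta'$ changes $\Xi_n(u)$ by $o_P(1)$, which proves the asymptotic independence.

Lemma 4.2 now gives the stated convergence of the true likelihood ratios.

*Step 3.* By the first bound of Lemma 4.3, the square root of the Gaussian likelihood ratio is tight in $C[-R,R]$ for every $R$. This tightness passes to $Z_\vartheta\cdot\mathbf P$. By (i), $r_n(\widehat H^{(1)}_n-H)$ is tight as well.

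The process $\Xi$ is strictly concave. By Lemma 4.3 and Fatou's lemma, $\mathbf Ee^{\Xi(u)/2}$ decays exponentially in $|u|$. Hence $\Xi$ has a.s. a unique maximizer. The argmax theorem [14, Theorem 3.2.2] completes the proof. ∎

## 5. Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* (ii) Let $\theta=2c/r_n^*$ with $c\le1/2$. Since $M_n\le2(r_n^*)^2$, (3.7) gives

$$\|n^{2\theta}A(\theta)-I\|_{\rm HS}\le C\theta\big(\sqrt{M_n}+\sqrt{S_n}\big)\le\tfrac12$$

when $c$ is small. Thus $Q^n_{H+\theta,\sigma n^\theta}$ and $Q^n_{H,\sigma}$ are mutually contiguous. Since $\sigma n^\theta\to\sigma$, Lemma 4.2 applies. We conclude as in Theorem 2.1(ii).

(i) By Lemma 4.2 and compactness, it suffices to prove tightness under $Q^n_{H_n,\sigma_n}$ for convergent sequences of parameters. We drop the index $n$ from the parameters, replace $U$ by $V$, and put $\kappa=\sigma n^{-H}$.

*Step 1.* We use the standard quadratic variations of [5] on the second half of the interval. For $d=1,2$, let $W_d$ be the average of

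$$\big(V_{t_k}-2V_{t_{k-d}}+V_{t_{k-2d}}\big)^2$$

over all $k$ with $t_{k-2d}\ge1/2$.

With $\sigma B^H$ in place of $V$, this average has mean $\kappa^2d^{2H}(4-2^{2H})$. Its relative variance is $O(1/n)$, because the correlations at lag $j$ are $O(j^{2H-4})$.

On $[1/2,1]$ we have $dV=-\lambda_tV\,dt+\sigma\,dB^H$. By (4.1) with exponent $1/2$, the drift changes each second difference by $O_P(n^{-3/2})$, uniformly in $k$. This is $o_P(\kappa n^{-1/2})$.

Let $\check H$ be $\frac12\log_2(W_2/W_1)$, truncated to $[H_0,H_1]$, and put $\check\kappa^2=W_1/(4-2^{2\check H})$. Then

$$\check H-H=O_P(n^{-1/2}),\qquad\ln(\check\kappa/\kappa)=O_P(n^{-1/2}).$$

*Step 2.* Fix $K\ge1$ so large that $S_n\ge Kn$ implies $M_n\le\epsilon_0S_n$. If $S_n<Kn$, put $\widehat H^{(2)}_n=\check H$. This has the required rate, since $r_n^*\le\sqrt{(K+1)n}$.

If $S_n\ge Kn$, let $\bar\kappa$ be obtained by rounding $\ln\check\kappa$ to the grid $n^{-1/2}\mathbb Z$. Let $\widehat H^{(2)}_n$ be the estimator $\widehat h$ of Lemma 4.3 with $\iota=1$ and with $\bar\kappa$ in place of $\kappa$. Here $|p|=\sqrt{S_n}\ge r_n^*/\sqrt2$.

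With probability arbitrarily close to $1$, $\bar\kappa$ takes one of a bounded number of deterministic values $\kappa'$ with $\ln(\kappa'/\kappa)=O(n^{-1/2})$. For each of these values, Lemma 4.3 gives the rate $r_n^*$ under $Q^n_{H,\kappa'n^H}$. This law differs from the true one by a scale factor $1+O(n^{-1/2})$ in dimension $n$, so the two are mutually contiguous. A union bound over the values $\kappa'$ completes the proof. ∎

*Proof of Theorem 2.3.* Since $f\equiv1$, the process $D$ in (3.3) is strictly increasing. It has the same sign as $X$. So on $\{X_1>0\}$ the process $X$ vanishes at exactly one time $\tau<1$, and $X_t\sim t-\tau$ as $t\downarrow\tau$. For all large $n$ we therefore have $k^*<n$ and $0<y\le2/n$. By log-concavity,

$$\Lambda^*\ge\lambda(y+1/n)\ge e^{L_n}.$$

For $0\le s\le1/n$, put

$$u_s=\int_{y+s}^{X_{t_{k^*}+s}}\frac{dv}{g(v)},\qquad\phi(s)=\frac{g(y+s)}{g(y+1/n)}.$$

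Then $u_0=0$ and

$$du_s=\big(-\lambda(y+s)u_s+\rho(y+s,u_s)\big)ds+\sigma\,dB^H_{t_{k^*}+s}.$$

The Gronwall argument in Step 4 of Lemma 4.1 gives $|u_s|\le\varsigma s^\alpha$, with $\alpha>1/2$ and a finite random $\varsigma$ independent of $n$. By (4.2), the term $\rho(y+s,u_s)$ is $O_\omega(1)$. Variation of constants yields

$$U^*=\sigma I_n+O_\omega(1/\Lambda^*),\qquad I_n=\int_0^{1/n}\phi(s)\,dB^H_{t_{k^*}+s}.\tag{5.1}$$

By (3.2) and the modulus of continuity of fBm, $I_n=O_\omega\big((\Lambda^*)^{-H}\ln\Lambda^*\big)$.

For a lower bound, condition on $(B^H_t)_{t\le t_k}$, on the event $\{k^*=k,\ y\le2/n\}$. Then $\phi$ is fixed and $I_n$ is Gaussian. Its conditional standard deviation is the $\|\cdot\|_H$-distance from the shifted kernel $\phi$ to the functions supported in $[0,t_k]$.

The proof of (3.5) applies to this kernel, and the bump function used there vanishes on $[0,t_k]$. By (3.1), the distance is at least $c(\Lambda^*)^{-H}$. Summing over the disjoint events $\{k^*=k\}$, we get

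$$\mathbf P\big(k^*<n,\ y\le2/n,\ |I_n|\le n^{-2}(\Lambda^*)^{-H}\big)\le Cn^{-2}.$$

By the Borel–Cantelli lemma, eventually $|I_n|>n^{-2}(\Lambda^*)^{-H}$ on $\{X_1>0\}$. Since $L_n/\ln n\to\infty$, the remainder in (5.1) is negligible in comparison. Thus

$$\ln|U^*|+H\ln\Lambda^*=O_\omega(\ln n+\ln\ln\Lambda^*).$$

Dividing by $\ln\Lambda^*\ge L_n$ proves the theorem. ∎

## 6. Examples

We give three examples. The first shows when the classical rates remain optimal, the second gives explicit faster rates, and the third proves Corollary 2.4.

### 6.1. Example 1

Assume (A1). Suppose that $g(x)=x^m\tilde g(x)$ near $0$, where $m\in\mathbb N$, $\tilde g$ is smooth and $\tilde g(0)>0$. This covers every $g$ in (A1) that is analytic at $0$.

Here $\lambda'(x)\sim-mf(0)/x^2$, and $xg'^2/g=g'\,(m+x\tilde g'/\tilde g)$ is smooth near $0$. So (A2) holds.

Since $|\lambda_t|\le C/t$, we have $\phi_k\ge c$ on $[t_k-1/(2n),t_k]$. Hence $\Lambda_k\asymp n$, and

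$$r_n\sim\sqrt{2n}\ln n,\qquad r_n^*\asymp\sqrt n.$$

For these equations started at $0$, the rate $\sqrt n\ln n$ cannot be improved. With $\sigma$ known, the optimal asymptotic variance is $1/(2n\ln^2n)$.

### 6.2. Example 2

Let $p>0$, and consider

$$dX_t=dt+\sigma\exp\big(-e^{|X_t|^{-p}}\big)\,dB^H_t.$$

The diffusion coefficient is $C^\infty$ and has bounded derivatives. The function $\lambda(x)=px^{-p-1}e^{x^{-p}}$ is decreasing, and $xg'^2/g=x\lambda^2g$ is smooth and flat at $0$. So (A1) and (A2) hold.

Put $v=1/(2n+\lambda(t_k))$. On $[t_k-v,t_k]$ we have $|(\ln\lambda)'|\le C\lambda(t_k)$. Hence $\lambda\le C\lambda(t_k)$ and $\phi_k\ge c$ on this interval. It follows that $\Lambda_k\asymp n+\lambda(t_k)$, and

$$m_k=\big((n/k)^p+(p+1)\ln(n/k)-\ln n\big)_++O(1).$$

In particular,

$$\sqrt{S_n}\le\Big(\sum_k(n/k)^{2p}\Big)^{1/2}+O(\sqrt n),$$

and $m_k\sim(n/k)^p$ uniformly in $k\le n(\ln n)^{-2/p}$. Writing $C_p=\sum_{k\ge1}k^{-2p}$ for $p>1/2$, we obtain

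$$S_n=O(n)\ \ (p<\tfrac12),\qquad S_n\sim n\ln n\ \ (p=\tfrac12),\qquad S_n\sim C_pn^{2p}\ \ (p>\tfrac12).$$

Therefore $r_n\sim\sqrt{2n}\ln n$ for $p\le1/2$, and $r_n\sim\sqrt{2C_p}\,n^p$ for $p>1/2$. This gives the last three rows of the table in the Introduction.

For $p>1/2$, Theorem 2.1(iii) holds with $a_0=0$ and $a_k=k^{-p}/\sqrt{2C_p}$. The limit experiment consists of independent observations

$$N(0,e^{-2a_ku}),\qquad k=1,2,\dots$$

If the solution starts at any $\xi\le0$, Theorem 2.3 gives $\widehat H^{(3)}_n-H=O_\omega(n^{-p}\ln n)$ on $\{X_1>0\}$.

### 6.3. Example 3

*Proof of Corollary 2.4.* We may assume $R_n\ge1$. For numbers $N_j\ge1$ to be chosen below, put

$$\chi(y)=\frac1y+\sum_{j\ge1}2^{-j}e^{-y/N_j},\qquad y>0.$$

This is a decreasing convex bijection of $(0,\infty)$. Its inverse $\Psi$ is also decreasing and convex. Define $g(x)=e^{-\Psi(|x|)}$ for $x\ne0$, and $g(0)=0$.

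We have $|\chi'(y)|\ge y^{-2}$, and each derivative of $\chi$ is bounded on $[1,\infty)$. Differentiating $\Psi'=1/\chi'(\Psi)$ repeatedly, we see that near $0$ each derivative of $\Psi$ is bounded by a constant times a power of $\Psi$. So $g$ and $xg'^2/g$ are smooth and flat at $0$.

The function $1/\chi$ extends smoothly to $y=0$, with derivative $1$ there. Hence, for large $x$, $\Psi(x)$ is a smooth function of $1/x$. Thus all derivatives of $g$ are bounded. Finally, $\lambda=-\Psi'$ is decreasing, so (A1) and (A2) hold.

Since $\chi(N_j)\ge2^{-j}/e$, we have $\Psi(x)\ge N_j$ for $x\le2^{-j}/e$. Also $\Psi(2)\le1$. For such $x$, convexity gives

$$\lambda(x)\ge\frac{\Psi(x)-\Psi(2)}{2-x}\ge\frac{N_j-1}2.$$

Choose $N_j\ge1+2\exp(nR_n^2)$ for each of the finitely many $n$ with $3/n>2^{-j-1}/e$. Then $L_n\ge nR_n^2$ for all large $n$.

Since $\Lambda_1\ge\lambda(1/n)\ge e^{L_n}$, both $r_n$ and $r_n^*$ are at least $nR_n^2-\ln n$. Moreover, the bound of Theorem 2.3 is $o(1/R_n)$. ∎
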